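# Keeping a Ranking on Passive Tags with Faulty Readers: An Exact Threshold for Balanced Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the recommender system of Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti, anonymous readers maintain a popularity ranking on passive tags, and the ranking converges if every reader runs the prescribed code. We determine how far this guarantee can be extended when each reader is independently faulty with probability η and may write anything on the tags it visits. We consider large shops with a fixed number of clusters and asymptotically balanced popularities inside each cluster.

We identify a function τ\*(η) that bounds the Kendall coefficient any algorithm can guarantee against a computationally unbounded adversary, even with unlimited memory and fault-free training. Given such training, a voting rule matches the bound for exponentially many users, at all but countably many η. The function drops discontinuously to zero at a threshold. For a single cluster, storing one bit beside the ranking is optimal. If sessions then have Poisson length with mean λ, the threshold is 1/2 − (3/4 + o(1))λ^{−1/3} as λ grows. If they have length two, it is (15 − 8√3)/33.

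**Keywords** Decentralized recommendations; Passive tags; Byzantine faults; Lower bounds

## 1 Introduction

A passive tag cannot compute, transmit on its own, or check what is written on it. Becchetti et al. [2] showed that such tags can nevertheless support a recommender system. Users carry readers from item to item, and each reader updates the tag in front of it using what it saw earlier in the session. Theorem 1 of [2] shows that the resulting popularity estimates become arbitrarily accurate. The accompanying experiments show Kendall's coefficient between the estimated and true rankings approaching 1.

This design entrusts the whole state of the system to customers' phones. A defective or infected phone can overwrite everything a tag has accumulated. Replication offers some protection, since an honest reader can repair one tag from others. However, repairs only travel forward along a session, so the first tags a reader meets get little help.

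We add faulty readers to the model of [2] and ask how much of the guarantee any algorithm can retain. An algorithm may store timestamps, checksums, or the complete history of every value it has seen. We show that, for balanced popularities, none of this improves on a simple vote.

### Results of the paper

Let there be $n$ items in a fixed number of clusters, with weights that are asymptotically uniform inside each cluster in the $\ell_1$ sense. After a fault-free training phase, let each reader be faulty with probability $\eta<1/2$. We define a nonincreasing function $\tau^*(\eta)$ by a recursion that does not involve $n$, and prove the following.

- **Lower bound (Theorem 1).** For every algorithm, there are an instance and an attack that hold the average Kendall coefficient below $\tau^*(\eta)+\epsilon$ once $O(n)$ users have passed. The attack needs no knowledge of future visits, but it may be computationally expensive.
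- **Matching algorithm (Theorem 2).** For every $\eta'>\eta$, a weighted vote keeps the coefficient above $\tau^*(\eta')-\epsilon$ for $e^{\Omega(n)}$ users, against every attack.
- **One cluster (Theorem 3).** The optimum is given by two scalar equations. It is attained by tags that either hold a ranking or are blank.
- **Long sessions (Theorem 4).** Let $\eta_c$ be the point above which $\tau^*$ vanishes. For one cluster and Poisson session lengths of mean $\lambda\to\infty$,
$$\eta_c=\tfrac12-\left(\tfrac34+o(1)\right)\lambda^{-1/3}.$$

Above $\eta_c$, a typical user cannot even tell an ordinary item from one that is $\Theta(n/\log n)$ times more popular.

### Related work

Work on robust recommendation and ranking studies manipulated ratings [16] and adversarial nodes in gossip aggregation [11]. In our setting the faulty parties overwrite the only memory the system has.

Storage with unreliable components goes back to von Neumann. Exact thresholds for Boolean formulas of odd fan-in under random flips are due to Hajek and Weller [9] and Evans and Schulman [7]. The closest lower bound to ours is that of Makur, Mossel and Polyanskiy [12]. They show that on random layered graphs of odd indegree, no Boolean rule beats the threshold of majority when a single vertex is decoded. In these results a wire carries one bit. Tan, Ho and Chuang [14] obtain better thresholds over larger alphabets under symmetric noise, in one case by using a third symbol to signal errors. Their results concern specific constructions.

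The three-state, or undecided-state, protocol is due to Angluin, Aspnes and Eisenstat [1]. D'Amore, Clementi and Natale [6] found the threshold of its synchronous version under uniform message noise. Cruciani et al. [5] studied majority dynamics under biased noise. These papers analyze given dynamics. We know of no earlier exact threshold for such systems that covers all protocols with unbounded memory. For pairwise interactions in our fault model, we show that the protocol of [1] attains that threshold.

Our main tool is Huber's least favorable pair of distributions [10], previously applied to decentralized detection in [15]. We iterate it using Blackwell's comparison of experiments [3], in the manner of density evolution [13]. The algorithm is a weighted Boyer–Moore vote [4], analyzed with a standard exponential drift argument [8].

## 2 Models, terminology and notation

The $n$ items form clusters $C_1,\dots,C_s$, where $s$ is fixed and each $|C_k|/n$ has a positive limit. Users arrive one at a time. The *session* $\sigma$ of a user is the sequence of distinct items she visits. Sessions are independent and have a common law $Q$.

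**i) Item selection and order of visit.** Following [2], user $j$ selects each $i\in C_k$ independently with probability $p_{kj}w_i$. She visits the selected items in random order, choosing each next one with probability proportional to $p_{kj}w_i$. We draw the vectors $(p_{kj})_k\in(0,1]^s$ independently from a fixed law.

A *ranking* is an ordering of every cluster. Weights are positive and distinct within clusters, and they determine the true ranking. They are *balanced* if, for constants $\omega_k>0$,
$$\sum_k\sum_{i\in C_k}|w_i-\omega_k/n|\to0 .$$

We use only the following consequence of balance. A *route law* $\nu$ is the law of a finite random word over $\{1,\dots,s\}$. Write $K$ for its length, $\lambda_k>0$ for the expected number of letters $k$, and $\lambda=\mathbf E K$. Let $Q^0$ be the law obtained by replacing each letter with an independent uniform item of that cluster.

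A sequence of laws $Q$, indexed by $n$, is *$\nu$-regular* if its total variation distance from $Q^0$ tends to zero and $\sup_n\mathbf E_Q e^{\zeta|\sigma|}<\infty$ for some $\zeta>0$. Then $K$ also has an exponential moment, and Cauchy–Schwarz gives
$$\sum_\sigma(1+|\sigma|)\,|Q(\sigma)-Q^0(\sigma)|\to0. \tag{1}$$

**Lemma 1** *Balanced weights give $\nu$-regular sessions, where $\nu$ depends only on the $\omega_k$, the limiting cluster proportions and the law of the preferences. If $s=1$ and $p_{1j}=1$, then $K$ is Poisson with mean $\omega_1$.*

*Proof* Condition on the preferences $p_k$. The order of visit can be generated by giving each selected $i\in C_k$ an exponential clock of rate $z=np_kw_i$.

Replace each Bernoulli selection with a Poisson number of copies of the same mean. This costs at most $\sum_iw_i^2=o(1)$ in total variation. The clocks of $i$ now form a Poisson process of intensity $n^{-1}z^2e^{-zt}\,dt$. Since $\int_0^\infty|\partial_z(z^2e^{-zt})|\,dt\le3$, replacing every $w_i$ by $\omega_k/n$ costs $o(1)$. So does rescaling the total intensity of each cluster to its limit.

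The resulting word of clusters has a law independent of $n$, and its items are independent and uniform. Finally, $\mathbf Ee^{|\sigma|}\le\exp((e-1)\sum_iw_i)$. ∎

An *instance* consists of a session law and a true ranking. The prefix at a *typical visit* is the random sequence that takes each nonempty value with probability proportional to the probability that a session begins with it. Similarly, $\nu_k$ gives a word $(k_1,\dots,k_\ell)$ ending in $k$ the mass
$$\mathbf P[\text{the route begins with }(k_1,\dots,k_\ell)]/\lambda_k .$$
We set $L=\max_k\mathbf E_{\nu_k}\ell<\infty$.

**ii) Readers and faults.** A tag has a read-only identifier and cluster label, and holds a writable finite string. The *view* of a reader is the sequence of identifiers and strings it has read, including the current tag. At each tag, an honest reader writes a string and outputs a ranking. Both may depend on its view, its private coins, its arrival number, and $n,\nu,\eta$.

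As in the experiments of [2], a training phase precedes the recommendation phase. Training is fault-free. Afterwards each reader is faulty with probability $\eta\in(0,1/2)$, independently of the sessions and of the other readers. A faulty reader follows its owner's session and writes strings chosen by an adversary, who knows the instance and can read the tags.

**iii) Ranking similarity.** Fix a set $J$ of at least two items in one cluster. Kendall's coefficient $\tau_J$ is the fraction of pairs in $J$ ordered correctly minus the fraction ordered incorrectly. Let $q_t$ be its expectation at a typical visit of user $t$ of the recommendation phase, given that her reader is honest. Put $\bar q_m=m^{-1}\sum_{t\le m}q_t$.

**Remarks.** A cluster with finitely many popularity levels fits this model if the levels are public: treat each level as a cluster. Balance also permits best sellers whose total weight tends to zero. As in [2], there is no write protection and no trusted signing authority.

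## 3 Recommendation algorithms

**Training.** Call the system *trained* if every tag holds the true ranking. In model i), the counters of [2] achieve this with any desired probability below one. Let $F_i$ count the visits to $i$. For each $i$ in its cluster, tag $r$ keeps the ratio $F_i/F_r$ computed by the last reader that visited $i$ and then $r$. By the strong law, this ratio tends to $w_i/w_r$. A further period of copying delivers the order of each cluster to every tag.

**Item summaries.** After training, a tag in $C_k$ holds a ranking and a *confidence* from a finite set $G_k\subset[0,\infty)$ containing $0$. The initial confidence is $\max G_k$. A reader holds a candidate ranking $\pi$ and a credit $z$, with $z=0$ at the start of the session.

```
VOTE(r)                                   {r is in cluster k}
1: read (π', g) from r; if malformed or g ∉ G_k, set g = 0
2: if π' = π then z = z + g
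3: else if g ≤ z then z = z − g
4: else π = π'; z = g − z
5: write (π, largest element of G_k not exceeding z) on r
6: return π if z > 0, otherwise a uniformly random ranking
```
**Fig. 1** The voting algorithm.

With $G_k=\{0,1\}$, a tag either votes for a ranking or is blank. This version has no parameters.

## 4 Prediction under attack

We first define $\tau^*$. A *score* is a random variable $Z\in(-\infty,\infty]$ whose law satisfies $\mu(-dz)=e^{-z}\mu(dz)$ on $\mathbb R$. It is thus the log-likelihood ratio for testing the law of $Z$ against that of $-Z$. Mixtures and independent sums of scores are scores.

Put $\kappa=\eta/(1-\eta)$. Given score laws $\mu=(\mu_1,\dots,\mu_s)$, define $(\Phi\mu)_k$ in three steps.

1. Draw $(k_1,\dots,k_\ell)\sim\nu_k$. Let $S_k(\mu)$ be a sum of independent scores with laws $\mu_{k_1},\dots,\mu_{k_\ell}$.
2. If $\mathbf E\operatorname{sgn}S_k\le\kappa$, set $c_k=0$. Otherwise let $c_k>0$ be the unique solution of $\mathbf E(e^{-c_k}-e^{-S_k})^+=\kappa$.
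3. With probability $1-\eta$, output $S_k$ clipped to $[-c_k,c_k]$. With probability $\eta$, output $-c_k$.

Start from $\mu_k^0=\delta_\infty$ and set $\mu^{d+1}=\Phi\mu^d$. Lemma 4 below shows that the iterates converge to a fixed point $\mu^*$. Define
$$\tau^*(\eta)=\sum_k\frac{\lambda_k}{\lambda}\,\mathbf E\operatorname{sgn}S_k(\mu^*),\qquad \eta_c=\sup\big(\{0\}\cup\{\eta:\tau^*(\eta)>0\}\big).$$

**Analysis.** Our main result is that no algorithm can guarantee more than $\tau^*$.

**Theorem 1** *For every $\nu$, $\eta$ and $\epsilon>0$ there is a constant $B$ with the following property. Take two $\nu$-regular sequences of instances, labelled $+$ and $-$, that have the same clusters and order $J$ in opposite ways. For all large $n$, every algorithm and every training phase, there are attacks on the two instances such that*
$$\tfrac12\left(\bar q_m^{\,+}+\bar q_m^{\,-}\right)\le\tau^*(\eta)+\epsilon\qquad\text{for all }m\ge Bn .$$

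For example, take one cluster with $w_i^\pm=\frac{\omega}{n}\big(1\pm\frac{i}{n\ln n}\big)$ and let $J$ contain all items. Alternatively, give one item weight $1/\ln n$, exchange it with an ordinary item to form the second instance, and let $J$ consist of these two.

*Proof of Theorem 1.* We first analyze an ideal system in which the tags a reader meets are independent. We then show that the real system follows it for $Bn$ users, after which the attack restarts.

For a pair of laws $P=(P_+,P_-)$ and $x,y\ge0$, define the *risk*
$$\rho_P(x,y)=\int\min(x\,dP_+,\,y\,dP_-).$$
This is the least weighted error of a test between the two laws. Their total variation distance is $1-\rho_P(1,1)$. Write $P\preceq_\delta P'$ if $\rho_P(x,y)\ge\rho_{P'}(x,y)-\delta(x+y)$ for all $x,y$, and omit $\delta$ when it is zero.

We identify a score $Z$ with the pair of laws of $Z$ and $-Z$. Then
$$\rho_Z(x,y)=\mathbf E\min(x,ye^{-Z}),\qquad 1-\rho_Z(1,1)=\mathbf E\operatorname{sgn}Z. \tag{2}$$

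**Lemma 2** *Draw a word from $\nu_k$ and items in the corresponding clusters, with the same law under both hypotheses. Given these, observe independent strings at the items, where the pair of laws at each item of $C_{k'}$ is $\preceq_\delta\mu_{k'}$. Then any randomized function of the items and strings has a pair of laws that is $\preceq_{L\delta}S_k(\mu)$.*

*Proof* If a pair $R$ has densities $f_\pm$, then $\rho_{P\otimes R}(x,y)=\int\rho_P(xf_+,yf_-)$. Hence $P\preceq_\delta P'$ implies $P\otimes R\preceq_\delta P'\otimes R$.

Given a word of length $\ell$ and its items, replace the strings by scores one at a time, at total cost $\ell\delta$. The log-likelihood ratio of independent scores is their sum. Now average the risks over the word and the items. Further processing cannot reduce the least error of a test. ∎

The next lemma is Huber's construction [10], stated in terms of risks.

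**Lemma 3** *For every pair $H$ there are laws $A_\pm$ such that $P_\pm=(1-\eta)H_\pm+\eta A_\pm$ satisfies*
$$\rho_P(x,y)=\min\{x,\ y,\ (1-\eta)\rho_H(x,y)+\eta(x+y)\}. \tag{3}$$
*If $H$ is the score $S_k(\mu)$, then $(\Phi\mu)_k$ is a score law with this risk.*

*Proof* The inequality "$\le$" holds for all $A_\pm$. Let $h_\pm$ be densities of $H_\pm$. If $\int(h_+-h_-)^+\le\kappa$, then $(1-\eta)\max(h_+,h_-)$ has mass at most one. Complete it to a common law $P_+=P_-$, whose risk is $\min(x,y)$.

Otherwise choose $\beta_\pm\in(0,1)$ with $\int(\beta_\pm h_\mp-h_\pm)^+=\kappa$, and give $P_\pm$ the densities
$$f_\pm=(1-\eta)\max(h_\pm,\beta_\pm h_\mp).$$
Since $f_\pm\ge\beta_\pm f_\mp$, the risk is $y$ when $y\le\beta_+x$, and it is $x$ when $x\le\beta_-y$. In the remaining case, the mass $\eta$ added to $P_+$ lies where $xf_+<yf_-$, and the mass added to $P_-$ lies where $yf_-<xf_+$. The risk is then $(1-\eta)\rho_H+\eta x+\eta y$.

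For a score, the first case is $c_k=0$, and the second has $\beta_+=\beta_-=e^{-c_k}$. The new log-likelihood ratio is the clipped old one, and it equals $-c_k$ almost surely under $A_+$. This is step 3. The construction is symmetric in the two hypotheses, so the result is a score. ∎

**Lemma 4** *The clipping levels $c_k^d$ of $\mu_k^d$ are nonincreasing in $d$. The laws $\mu^d$ converge weakly to a fixed point $\mu^*$, and for each $\delta>0$ we have $\mu_k^d\preceq_\delta\mu_k^*$ for large $d$. The function $\tau^*$ is nonincreasing. Each of its values is either zero or greater than $\kappa\min_k\lambda_k/\lambda$.*

*Proof* By Lemmas 2 and 3, componentwise,
$$\mu\preceq_\delta\mu'\quad\Longrightarrow\quad\Phi\mu\preceq_{L\delta}\Phi\mu'. \tag{4}$$
The risk of $\mu^0$ is zero, so the risks increase with $d$. By (2), $Z\le c$ almost surely exactly when $\rho_Z(e^{-c},1)$ takes its largest possible value $e^{-c}$. Since $\mu_k^d$ has atoms at $\pm c_k^d$ for $d\ge1$, the levels cannot increase.

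All iterates after $\mu^0$ are therefore supported in $[\ln\kappa,-\ln\kappa]$. The function $x\mapsto\mathbf E\min(x,e^{-Z})$ determines the law of $Z$, so all weak subsequential limits agree. The limit is a score law. By Dini's theorem the risks converge uniformly on $x+y=1$. Then (4) shows that $\Phi\mu^*=\mu^*$.

The right side of (3) is nondecreasing in $\eta$, which gives the monotonicity of $\tau^*$. If all clipping levels of $\mu^*$ vanish, then $\tau^*=0$. Otherwise $\mathbf E\operatorname{sgn}S_k(\mu^*)>\kappa$ for some $k$, and the other terms of $\tau^*$ are nonnegative by (2). ∎

We now define the ideal system and the attack. Fix arbitrary initial contents $X^+$ and $X^-$ of the tags in the two instances. For $\theta\in\{+,-\}$, let $P_\theta^{0,r}$ be the point mass at $X_r^\theta$.

The *ideal view* of user $t$ at $r\in C_k$ is generated as follows. Draw a word from $\nu_k$. Let the last item be $r$, and draw the others independently and uniformly from their clusters. At each item $i$, draw an independent string from $P_\theta^{t-1,i}$.

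Let $H_\theta^{t,r}$ be the law of the string an honest reader writes on this view. The algorithm is extended arbitrarily to views with repeated items. Let $A_\pm^{t,r}$ be given by Lemma 3. With $\chi_k=\lambda_k/|C_k|=\Theta(1/n)$, set
$$P_\theta^{t,r}=(1-\chi_k)P_\theta^{t-1,r}+\chi_k\big((1-\eta)H_\theta^{t,r}+\eta A_\theta^{t,r}\big). \tag{5}$$
In the real instance $\theta$, a faulty reader $t$ writes an independent sample of $A_\theta^{t,r}$ on each tag $r$ that it visits.

**Lemma 5** *For every $\delta>0$ there is $B_0$, independent of the algorithm and of $X^\pm$, such that $P^{t,r}\preceq_\delta\mu_k^*$ for all $r\in C_k$ and $t\ge B_0n$.*

*Proof* By Lemma 4, it suffices to prove this for each fixed $\mu^d$ in place of $\mu^*$. We use induction on $d$. The case $d=0$ is trivial.

Suppose the claim holds for $d$ with error $\delta'$ at all times $t\ge t_0$. By Lemmas 2 and 3, the pair in the large parentheses of (5) is $\preceq_{L\delta'}\mu_k^{d+1}$ for $t>t_0$. Such pairs make up a fraction $1-(1-\chi_k)^{t-t_0}$ of the mixture $P^{t,r}$. The risk of a mixture is at least the average of the risks. So the claim holds for $d+1$ with error $L\delta'+(1-\chi_k)^{t-t_0}$. Choose $\delta'$ small and then $(t-t_0)/n$ large. ∎

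**Lemma 6** *Fix $B$. Under this attack, the real view at a typical visit of user $t\le Bn$ is within total variation $o(1)$ of the ideal view at a random tag, where $r\in C_k$ is chosen with probability $\chi_k/\lambda$. The error is uniform in $t$, the algorithm and $X^\pm$.*

*Proof* By (1), we may couple the two prefixes to agree with probability $1-o(1)$. Let $U$ list their items. We expose the history backwards, for $j=t-1,\dots,1$.

In the real system, reveal the session of user $j$. For each of her visits to $U$, record the prefix ending at that visit and append its earlier items to $U$. In the ideal system, each entry $r\in C_k$ of $U$ independently receives a record with probability $\chi_k$. The record is a fresh ideal prefix ending at $r$, and its earlier items are appended. Evaluating the ideal records forwards from $X^\theta$ generates the ideal view, by (5).

In the ideal exploration,
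$$\mathbf E|U|\le L(1+L\max_k\chi_k)^{Bn}=O(1).$$
Given the times and cluster words of the records, the entries of $U$ are independent and uniform in their clusters. Fix $N$. The probability that $|U|$ ever exceeds $N$ is $O(1/N)$. The probability of a repetition among its first $N$ entries is $O(N^2/n)$.

Suppose the explorations agree so far and $U$ consists of at most $N$ distinct items. If the next session had law $Q^0$, each possible record would have the same expected multiplicity as in the ideal step, by the definition of $\nu_k$. In both cases the number $R$ of records satisfies $\mathbf E R(R-1)=O(N^2/n^2)$. Hence the two steps can be coupled to agree, with $R\le1$, except with probability $O(N^2/n^2)$.

Using $Q$ in place of $Q^0$ adds an error of at most
$$\sum_{r\in U}\Delta_r,\qquad\text{where }\Delta_r=\sum_{\sigma\ni r}|Q(\sigma)-Q^0(\sigma)| .$$
By (1), $\sum_r\Delta_r=o(1)$. Since the ideal entries are uniform, this error has expectation $N\cdot o(1/n)$ on the event $|U|\le N$.

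Summing over at most $Bn$ steps, the coupling fails with probability $O(1/N)+o(1)$. When it succeeds, each recorded user contributes exactly one write. The coins, fault indicators and forged strings for different records are then independent, so forward evaluation gives the same law in both systems. Let $n\to\infty$ and then $N\to\infty$. ∎

To finish the proof, apply Lemma 5 with $\delta=\epsilon/(4L)$ and put $B=\lceil8B_0/\epsilon\rceil$. By Lemma 2 and (2), after $B_0n$ users the two ideal views are at total variation distance at most $\tau^*+\epsilon/2$. By Lemma 6, the real views are at distance at most $\tau^*+3\epsilon/4$ from then until time $Bn$.

Let $g\in[-1,1]$ be the expected coefficient of the output against the $+$ order, as a function of the view. Against the $-$ order it is $-g$. At these times, therefore,
$$\tfrac12(q_t^++q_t^-)=\tfrac12(\mathbf E_+g-\mathbf E_-g)\le\tau^*+3\epsilon/4 .$$

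Now run both instances in blocks of $Bn$ users. At the start of each block, recompute the attack from their current contents $X^\pm$. An adversary in either instance can do this by privately simulating the other, including its training. The bound above holds conditionally on $X^\pm$ in every block. For $m\ge Bn$, the first $B_0n$ users of the blocks make up a fraction at most $2B_0/B\le\epsilon/4$ of the first $m$ users. This proves Theorem 1. ∎

**Tightness.** The fixed point also tells the readers how to vote.

**Theorem 2** *Fix a $\nu$-regular sequence of instances, $0<\eta<\eta'<1/2$ and $\epsilon>0$. There are finite sets $G_k$, depending only on $\nu,\eta,\eta',\epsilon$, and a constant $\xi>0$ such that the following holds for large $n$. From a trained system, against every attack and for every $J$, VOTE achieves*
$$q_t\ge\tau^*(\eta')-\epsilon\qquad\text{for all }t\le e^{\xi n}.$$

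*Proof* Let $\mu$ be the limiting fixed point at $\eta'$, with levels $c_k$ and sums $S_k$. Put
$$\gamma=\eta'(\eta'-\eta)/4,\qquad \delta=\min(\gamma,\epsilon/4)/L .$$
Choose a finite $G_k\subset[0,c_k]$ that contains both endpoints, so that each open interval between consecutive points of $\hat G_k=G_k\cup(-G_k)$ has $\mu_k$-mass at most $\delta$.

Give a confidence or credit the sign $+$ if its ranking is true, and $-$ otherwise. Lines 2–4 add the signed confidence of the tag to the signed credit. The only exception occurs when two different false rankings meet, and then the result is at least this sum. Line 5 rounds toward zero.

By induction, the signed confidences therefore dominate the following Markov chain under every attack. Initially $Y_r=c_k$ for $r\in C_k$. A faulty visit sets $Y_r=-c_k$. An honest visit computes the sum $\Sigma$ of the old values along its prefix. It sets $Y_r$ to the largest element of $\hat G_k$ not exceeding $\Sigma$, or to $-c_k$ if there is none.

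For $g\in\hat G_k\setminus\{-c_k\}$, let $\varphi_{k,g}$ be the fraction of $C_k$ with $Y_r\ge g$, and let $M_{k,g}=\mu_k[g,c_k]$. Both endpoints carry mass at least $\eta'$, and $\mu$ is a fixed point. Thus
$$\eta'\le M_{k,g}\le1-\eta',\qquad \mathbf P[S_k\ge g]=M_{k,g}/(1-\eta').$$

Call a state *good* if $\varphi_{k,g}\ge M_{k,g}$ for all $k,g$. In a good state, a uniform $r\in C_k$ has $\mathbf P[Y_r\ge z]\ge\mu_k[z,\infty)-\delta$ for every $z$. So $Y_r$ can be coupled to dominate a sample of $\mu_k$ except with probability $\delta$. At a typical visit to $C_k$ under $Q^0$, we then have $\Sigma\ge S_k$ except with probability $L\delta$.

Drop the indices $k,g$. By (1), in a good state the expected increment of the count $|C_k|\varphi$ in one session is at least
$$\lambda_k\Big(\frac{1-\eta}{1-\eta'}M-L\delta-\varphi\Big)-o(1)\ \ge\ \lambda_k(M+3\gamma-\varphi)-o(1).$$
This is at least $\lambda_k\gamma$ when $\varphi\le M+\gamma$.

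The increment is at most $|\sigma|$ in absolute value, and $|\sigma|$ has a bounded exponential moment. For a small constant $\zeta'>0$, put $V=\exp(-\zeta'|C_k|(\varphi-M))$. In a good state with $\varphi\le M+\gamma$, the expectation of $V$ does not increase. If $\varphi>M+\gamma$, its next expected value is $e^{-\Omega(n)}$. Its initial value is also $e^{-\Omega(n)}$.

If $T$ is the first time the state is not good, it follows that $\mathbf EV_{t\wedge T}\le(t+1)e^{-\Omega(n)}$. At time $T$, one of the finitely many variables $V$ exceeds 1. Hence $\mathbf P[T\le e^{\xi n}]=o(1)$ for small $\xi$.

Finally, the output has expected coefficient at least the sign of the signed credit, which is at least $\operatorname{sgn}\Sigma$. Therefore $q_t\ge\tau^*(\eta')-2L\delta-o(1)$. ∎

Since $\tau^*$ is monotone, Theorems 1 and 2 match at all but countably many $\eta$. In particular, $\eta_c$ is the exact threshold for retaining a positive correlation with the true ranking. If $0<\eta_c<1/2$, Lemma 4 shows that the optimum jumps there.

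## 5 Threshold analysis

### 5.1 One cluster

Let $s=1$, so that $\mathbf P[\ell=j]=\mathbf P[K\ge j]/\lambda$. Let $W_j$ be a random walk from 0, independent of $\ell$, with steps $+1,-1,0$ of probabilities $a,b,1-a-b$. Put $u(a,b)=\mathbf P[W_\ell>0]$ and $v(a,b)=\mathbf P[W_\ell<0]$.

**Theorem 3** *For one cluster, $\tau^*(\eta)>0$ if and only if*
$$a=(1-\eta)\,u(a,b),\qquad b=(1-\eta)\,v(a,b)+\eta \tag{6}$$
*has a solution with $a>b$. In that case $\tau^*(\eta)=(a-b+\eta)/(1-\eta)$ at the solution with the largest $a-b$. Whenever $\tau^*(\eta')>0$, Theorem 2 holds with $G_1=\{0,1\}$.*

*Proof* Iterate the right side of (6) from $(a_0,b_0)=(1,0)$. Raising $a$ and lowering $b$ makes the walk stochastically larger. Hence $a_d$ decreases, $b_d$ increases, and their limit is the solution with the largest $a-b$. No solution has $a=b$, since then $u=v$ and (6) gives $a-b=-\eta$. So the limit has $a>b$ exactly when $a_d>b_d$ for all $d$.

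We claim that, as long as $a_d>b_d$, the law $\mu^d$ has masses $a_d,b_d$ at $c^d,-c^d$ and its remaining mass at 0. This holds for $d=1$. If it holds for $d$, then $S(\mu^d)=c^dW_\ell$. The next level $c^{d+1}$ is positive exactly when $u-v>\kappa$, that is, when $a_{d+1}>b_{d+1}$. By Lemma 4, $c^{d+1}\le c^d$. Clipping therefore turns $c^dW_\ell$ into $c^{d+1}\operatorname{sgn}W_\ell$, which proves the claim.

If $a_d\le b_d$ at some step, then $\mu^d=\delta_0$ from that step on, and $\tau^*=0$. Otherwise $\mu^*$ is supported on $\{-c,0,c\}$ with $c=\ln(a/b)$, and $\tau^*=u-v$ has the stated value. The proof of Theorem 2 may then use $G_1=\{0,c\}$. Rescaling the confidences does not change the algorithm. ∎

The inequality $c^{d+1}\le c^d$ explains why extra memory is useless. A reader may have seen overwhelming agreement, but its report of that agreement could be forged. The next reader can trust the report no more than a single vote.

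### 5.2 Sessions of length two

**Corollary 1** *For one cluster and $K=2$, we have $\eta_c=(15-8\sqrt3)/33\approx0.0347$ and $\tau^*(\eta_c)\approx0.517$.*

*Proof* Write $z=1-a-b$ and $\beta=2\kappa<2$. Here $u=(a+a^2+2az)/2$ and $v=(b+b^2+2bz)/2$. For $a>0$, the equations (6) become
$$z=b+\beta,\qquad 3b^2-(1-\beta)b+\beta=0 .$$
A real root exists exactly when $\beta\le7-4\sqrt3$. The smaller root then lies in $(0,1/6)$ and gives $a=1-2b-\beta>b$. Substitute $\eta=\beta/(2+\beta)$. At the threshold, $b=(1-\beta)/6$. ∎

With two possible rankings and $K=2$, VOTE is the protocol of [1]. Thus, when each interaction is corrupted with probability $\eta$, that protocol has the best threshold for keeping a bit readable from a random pair of agents. This holds among all one-way population protocols, with any number of states.

### 5.3 Long sessions

**Theorem 4** *(i) For every route law as in Section 2, $\eta_c\le\frac12-\frac1{32}L^{-1/3}$.*

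*(ii) For one cluster and Poisson $K$ of mean $\lambda\to\infty$, $\eta_c=\frac12-(\frac34+o(1))\lambda^{-1/3}$.*

*Proof* (i) Suppose that $\tau^*(\eta)>0$ for $\eta=\frac12-\gamma$. Since $L\ge1$, we may assume $\gamma\le1/32$. Call a cluster *live* if its clipping level in $\mu^*$ is positive. A live cluster satisfies $\rho_{S_k}(1,1)<1-\kappa\le4\gamma$.

Choose a typical visit among those to live clusters, and let $\ell'$ count the live letters in its prefix. The probability $\mathbf P[\ell'=j]$ is proportional to the probability that a route has at least $j$ live letters, so it is nonincreasing in $j$. Also $\mathbf P[\ell'\le2L]\ge1/2$ by Markov's inequality. Hence
$$\mathbf P[\ell'\le j]\ge\min\{1/2,\ j/(4L)\}.$$

Scores of clusters that are not live are zero. Every live score is $\preceq\mu_k^1$, which describes a bit flipped with probability $\eta$. By Cauchy–Schwarz, every pair with densities $f_\pm$ has $\rho(1,1)\ge\frac12(\int\sqrt{f_+f_-})^2$. Taking $j=\lfloor1/(8\gamma^2)\rfloor\ge1/(16\gamma^2)$, we obtain
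$$4\gamma>\tfrac12\,\mathbf E(1-4\gamma^2)^{\ell'}\ge\tfrac14\,\mathbf P[\ell'\le j]\ge\min\Big\{\frac18,\ \frac1{256\gamma^2L}\Big\}.$$
As $4\gamma\le1/8$, this gives $\gamma^3>1/(1024L)$, which implies (i).

(ii) For $D=a-b>0$, put
$$\psi_j=\mathbf P[W_j=0]+2\,\mathbf P[W_j<0],\qquad \psi=\frac1\lambda\sum_{j\ge1}\mathbf P[K\ge j]\,\psi_j .$$
Then $u-v=1-\psi$, so one iteration of (6) replaces $D$ by $1-2\eta-(1-\eta)\psi$.

The walk spends expected time $(b/a)^i/D$ at $-i$, for each $i\ge0$. Hence $\sum_{j\ge0}\psi_j=(a+b)/D^2$ and $\psi\le1/(\lambda D^2)$. Set $x=\lambda^{-1/3}$. If $1-2\eta\ge(2-\eta)x$, the iteration preserves the inequality $D\ge x$. By Theorem 3,
$$\eta_c\ge\frac{1-2x}{2-x}=\frac12-\Big(\frac34+o(1)\Big)x .$$

Conversely, suppose that $\eta=\eta(\lambda)\ge(1-2x)/(2-x)$ admits a solution with $D>0$. Then
$$1-2\eta=D+(1-\eta)\psi ,$$
so $D$ and $\psi$ tend to zero. Also $a+b\ge2b\ge2\eta\to1$, so the variance of a step tends to 1. For a standard normal $\mathcal N$, the Berry–Esseen theorem gives, uniformly in $j$,
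$$\psi_j=\mathbf P[\mathcal N^2>jD^2]+O(j^{-1/2})+o(1).$$

We have $\mathbf P[K\ge\lambda/2]\to1$. If $\lambda D^2$ were bounded along a subsequence, the terms with $\lambda/4\le j\le\lambda/2$ would keep $\psi$ away from zero. Thus $\lambda D^2\to\infty$. Fatou's lemma, applied with $j=\lceil y/D^2\rceil$, now gives
$$\liminf\ \lambda D^2\psi\ge\int_0^\infty\mathbf P[\mathcal N^2>y]\,dy=1 .$$
By the inequality of arithmetic and geometric means,
$$1-2\eta\ge\frac D2+\frac D2+\frac{1-o(1)}{2\lambda D^2}\ge\Big(\frac32-o(1)\Big)\lambda^{-1/3}.\qquad∎$$

## 6 Discussion

For balanced popularities, the visiting pattern alone determines how many faulty readers the architecture of [2] can tolerate. Below the threshold, a vote keeps a trained ranking useful for exponentially many users. Above it, an attack makes typical recommendations no better than guessing after linearly many users, whatever the tags store.

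Three questions remain. First, our analysis does not cover Zipf weights of exponent one, used in the experiments of [2]. There many sessions share the most popular tags, and Lemma 6 does not apply. Second, the lower bound covers algorithms that keep learning during the attack, but the matching algorithm needs fault-free training. We do not determine what can be learned when faults are present from the start. Third, we have not bounded the cost of sampling the forged strings, so the threshold against efficient adversaries remains open.
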